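# The Price of the Density Ratio: Sharp Limits for the Evaluation of Black-Box Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Simchi-Levi (2026) state excess-risk bounds for black-box predictors on $[0,1]^d$ whose Fourier coefficients decay like $|k|^{-v}$. These bounds carry the ratio $\overline w/\underline w$ of the largest to the smallest value of the covariate density, and the authors ask for a procedure without this dependence. We show that in their regime $d/2<v\le d$ no such procedure exists, whatever the number and size of its refits. The smallest possible additive slack has order $\overline w^{(d-v)/v}n^{-(1-d/(2v))}$ for $v<d$ and $n^{-1/2}\log\overline w$ for $v=d$. For $v>d$, no density assumption is needed.

The matching procedure uses no refits, no validation data and no lower bound on the density. We also characterize the slack for each covariate distribution separately, through its Toeplitz matrices. For a fixed density, the density ratio is replaced asymptotically by a Lorentz quasi-norm. For $v<d$, covariates of low intrinsic dimension make evaluation harder.

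## 1 Introduction

Large predictive models are opaque and expensive to retrain, and they are often fitted on all available data. Their users would nevertheless like a guaranteed bound on the prediction error, computed from the training set and a few calls to the training algorithm.

Hu and Simchi-Levi (2026) propose to compute such a bound by refitting on small subsamples. They assume that the model class satisfies $|\hat f(k)|\le M_v|k|^{-v}$ and that the covariate density lies in $[\underline w,\overline w]$. They concentrate on $d/2<v\le d$. Their random-design bound has the form

$$
\mathcal E(\breve f)\le \frac{4\overline w}{\underline w}\big(\text{wild optimism}+\text{error terms}\big)+C\,\frac{\overline w}{\underline w}\,\frac{\log n\,\log\log n\,\log(1/\delta)}{n^{1-d/(2v)}}. \tag{1}
$$

The density ratio can be very large for clustered or quantized covariates. Removing it, together with the dependence on the ambient dimension, is the first problem raised in their discussion. We determine how much of it can be removed.

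**Our Contributions.** We measure a risk bound by its *slack*, the additive amount by which it exceeds a constant multiple of the true excess risk.

1. Over densities bounded by $\overline w\ge2$, the optimal slack has order
$$
\Delta_n(\overline w):=n^{-(1-\frac d{2v})}\times\begin{cases}\overline w^{(d-v)/v},& d/2<v<d,\\ \log\overline w,& v=d,\\ 1,&v>d,\end{cases}
$$
whenever this quantity is polynomially small in $n$ (Theorem 9). Thus the power of $n$ in (1) is optimal. The logarithms of $n$, the constant $\underline w$ and the leading density ratio are unnecessary.

2. For every covariate distribution, we give a lower bound with constants independent of the dimension. One procedure attains it without knowing the distribution, apart from a second term that is itself necessary up to logarithms (Theorems 4, 6 and 7).

3. For a fixed bounded density $w$, the coefficient of $n^{-(1-d/(2v))}$ has order $\int_0^1(w^*(t)/t)^{d/(2v)}dt$, where $w^*$ is the decreasing rearrangement of $w$ (Theorem 10).

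4. For $v<d$, the ambient dimension cannot be replaced by the intrinsic dimension (Proposition 11).

### 1.1 Literature Review

Wild refitting is due to Wainwright (2025) and was extended to other losses by Hu and Simchi-Levi (2025a,b). Kim and Barber (2023) and Luo and Barber (2024) prove impossibility results for black-box tests without structural assumptions. From them we borrow the device of algorithms that differ only on inputs the evaluator will not find. Our upper bound compares the predictor with the center of a confidence ball, a standard object in nonparametric inference (Robins and van der Vaart, 2006).

Under the uniform design, the Fourier condition defines a hyperrectangle, whose minimax risk was found by Donoho, Liu and MacGibbon (1990). Other designs destroy orthogonality. The general lower bounds of Javanmard and Zhang (2012), Juditsky and Nemirovski (2018) and Neykov (2025) then lose logarithmic factors, and they concern Gaussian noise. Since logarithms decide our critical case, we construct the prior we need directly. It combines a thresholded form of the weights of Lewis (1978), a transport map as in Barthe (1998), and the van Trees method (Gill and Levit, 1995).

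Pathak, Wainwright and Xiao (2024) treat estimation over ellipsoids under general designs. Ma, Pathak and Wainwright (2023) determine the cost of a likelihood ratio between training and test distributions. Here the two distributions coincide, and the cost comes from aliasing between frequencies. To our knowledge, it has not been determined before.

**Paper Structure.** Section 2 gives the model and Section 3 the algorithm. Section 4 bounds the slack for each covariate distribution. Sections 5 and 6 evaluate these bounds. The remaining proofs are in the appendices.

**Notations.** Let $\Omega=[0,1]^d$ with opposite faces identified, and let $\mu$ be Lebesgue measure. Put $e_k(x)=e^{2\pi\mathrm ik\cdot x}$ and $|k|=\sum_j|k_j|$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, $\|\cdot\|_{\mathcal D}$ for the empirical $L^2$ norm of a function or vector, and $\|\cdot\|_F$ for the Frobenius norm. The number of positive eigenvalues of a Hermitian matrix is $n_+(\cdot)$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $d,v,M_v,\tau$.

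## 2 Model Setup: Black-Box Evaluation under Fourier Decay

Fix $v>d/2$ and put $a_k=M_v|k|^{-v}$. Let $\mathcal F$ be the class of continuous real functions on $\Omega$ with $|\hat f(k)|\le a_k$ for all $k\ne0$. Continuity only serves to make singular designs meaningful. For bounded densities, our upper bound holds without it.

The dataset $\mathcal D$ consists of $n$ i.i.d. pairs with $x_i\sim\nu$ and $y_i=f^*(x_i)+\xi_i$, where $f^*\in\mathcal F$. The noise is independent of $x_i$, has mean zero, and lies in $[-\tau,\tau]$. Put $\sigma=\tau/\sqrt n$.

A training algorithm is a measurable map $\mathtt{Alg}$ from datasets to $\mathcal F$. The trained predictor is $\breve f=\mathtt{Alg}(\mathcal D)$, and its excess risk is $\mathcal E(\breve f)=\|\breve f-f^*\|_\nu^2$. An *instance* consists of $\nu$, $f^*$, the noise law and $\mathtt{Alg}$. It is an *ERM instance* if $\mathtt{Alg}$ exactly minimizes the square loss over a convex subclass of $\mathcal F$ containing $f^*$.

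Let $\mathcal P(\overline w)$ be the set of distributions with density at most $\overline w$, and let $\mathcal P(\infty)$ be the set of all distributions on $\Omega$.

**Definition 1.** An *evaluation procedure* receives $\mathcal D$ and $\breve f$, makes finitely many calls to $\mathtt{Alg}$, and returns a number $U$. The calls may be adaptive and randomized, and may use arbitrary datasets of any size.

The procedure is *$\delta$-valid on* $\mathcal P$ if $\mathbb P(U\ge\mathcal E(\breve f))\ge1-\delta$ on every instance with $\nu\in\mathcal P$. It has *slack* $\Delta$ on $\mathcal P$ if, for some finite $C_0$, every such instance satisfies
$$\mathbb P\big(\mathcal E(\breve f)\le U\le C_0\,\mathcal E(\breve f)+\Delta\big)\ge1-\delta .$$

For $v\le d$, every algorithm with values in $\frac12\mathcal F$ is arbitrarily close to an exact ERM.

**Lemma 2.** *Let $v\le d$, let $\nu$ have no atoms, and let $\eta>0$. For every $h\in\frac12\mathcal F$ and every dataset $\mathcal D'$, there is a function $\mathrm I(h,\mathcal D')\in\mathcal F$ that minimizes the square loss on $\mathcal D'$ among all functions and satisfies $\|\mathrm I(h,\mathcal D')-h\|_\nu\le\eta$.*

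Taking $h\equiv1$ and zero responses gives $f\in\mathcal F$ with $\|f\|_{\mathcal D}=0$ and $\|f\|_\nu\ge1-\eta$. Hence the uniform comparison of these two norms in Section 5 of Hu and Simchi-Levi (2026) fails in this range. Its proof bounds the empirical norm of a Fourier tail by its $L^2$ norm. We do not use their results, and we remove the tail of $\breve f$ before evaluating it on the sample.

## 3 Algorithm: Filtering and Toeplitz Projection

Throughout, $\Lambda$ is a nonempty finite symmetric subset of $\mathbb Z^d\setminus\{0\}$. Define
$$
f_\Lambda=\sum_{k\in\Lambda\cup\{0\}}\hat f(k)e_k,\qquad T_\Lambda(\nu)=\Big(\int\overline{e_k}\,e_l\,d\nu\Big)_{k,l\in\Lambda}.
$$
The quantity that replaces the density ratio is
$$
\mathfrak r_n(\nu)=\sigma^2+\sup_\Lambda\mathfrak r(\nu,\Lambda),\qquad
\mathfrak r(\nu,\Lambda)=\inf_{\lambda\in(0,\infty)^\Lambda}\Big\{\sum_{k\in\Lambda}\lambda_ka_k^2+\sigma^2\,n_+\big(T_\Lambda(\nu)-\operatorname{diag}\lambda\big)\Big\}.
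$$
It is the cost of dominating the Toeplitz matrix by a diagonal matrix plus a matrix of low rank. For $\nu=\mu$, it equals the hyperrectangle rate $\sigma^2+\sum_{k\neq0}\min\{\sigma^2,a_k^2\}$.

A second quantity accounts for regions that the sample misses. With sums over $k\ne0$, put
$$
A_\Lambda=\sum_{k\in\Lambda}a_k,\qquad t_\Lambda=\min\Big\{\overline w\sum_{k\notin\Lambda}a_k^2,\ \Big(\sum_{k\notin\Lambda}a_k\Big)^2\Big\},\qquad \mathfrak s_n(\overline w)=\inf_\Lambda\Big\{\frac{A_\Lambda^2}n+t_\Lambda\Big\}.
$$
Plancherel's theorem and the triangle inequality give $\|f-f_\Lambda\|_\nu^2\le t_\Lambda$ for $f\in\mathcal F$ and $\nu\in\mathcal P(\overline w)$. Taking $\Lambda=\{0<|k|\le(\overline wn)^{1/d}\}$, or letting $\Lambda$ grow when $v>d$, gives
$$
\mathfrak s_n(\overline w)\lesssim\begin{cases}\overline w^{2(d-v)/d}\,n^{-(2v-d)/d},&v<d,\\ \log^2(2\overline wn)/n,&v=d,\\ 1/n,&v>d\quad(\text{also for }\overline w=\infty).\end{cases}\tag{2}
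$$

Let $\nu_n$ be the empirical distribution of the covariates, and put $\ell=\log(24n/\delta)$.

> **Algorithm 1.** Input: $\mathcal D$, $\breve f$, $v$, $M_v$, $\tau$, $\overline w$, $\delta$.
>
> 1. Choose $\Lambda$, independently of the data, with $A_\Lambda^2/n+t_\Lambda\le2\mathfrak s_n(\overline w)$.
> 2. Choose $\lambda$ attaining $\mathfrak r(\nu_n,\Lambda)$ to within $\sigma^2$. Put $J=n_+(T_\Lambda(\nu_n)-\operatorname{diag}\lambda)$.
> 3. The matrix $(e_k(x_i)/\sqrt{n\lambda_k})_{i\le n,\,k\in\Lambda}$ has $J$ singular values above $1$. Let $P$ be the orthogonal projection onto the span of their left singular vectors and the constant vector.
> 4. Put $b=\frac6\delta\big(\sum_k\lambda_ka_k^2+\sigma^2(J+1)+t_\Lambda\big)$.
> 5. Return $U=8\|\breve f_\Lambda-Py\|_{\mathcal D}^2+10b+1152\,\ell A_\Lambda^2/n$.

**Practicality.** The algorithm never calls $\mathtt{Alg}$. It does need Fourier coefficients of $\breve f$, and we make no claim about the running time of Step 2. Its purpose is to show that the lower bounds are attained.

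## 4 Bounding the Slack for Every Covariate Distribution

**Roadmap.** Subsection 4.1 bounds the slack of Algorithm 1 by $\mathfrak r_n(\nu)+\ell\,\mathfrak s_n(\overline w)$. Subsection 4.2 shows that both terms are needed.

### 4.1 The Upper Bound

The following norm comparison needs no assumption on $\nu$. Its proof uses regularized leverage scores, as in Bach (2017).

**Lemma 3.** *Fix $\Lambda$ and let $n\ge36\ell$. With probability at least $1-\delta/3$, every trigonometric polynomial $h$ with frequencies in $\Lambda\cup\{0\}$ satisfies*
$$
\big|\|h\|_{\mathcal D}^2-\|h\|_\nu^2\big|\le\frac12\|h\|_\nu^2+\frac{72\,\ell A_\Lambda}n\sum_{k\in\Lambda}\frac{|\hat h(k)|^2}{a_k}.
$$

**Theorem 4.** *Let $n\ge36\ell$ and $\mathfrak s_n(\overline w)<\infty$. On every instance with $\nu\in\mathcal P(\overline w)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathcal E(\breve f)\le U\le48\,\mathcal E(\breve f)+\frac C\delta\big(\mathfrak r_n(\nu)+\ell\,\mathfrak s_n(\overline w)\big),
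$$
*where $C$ is an absolute constant.*

### 4.2 The Lower Bounds

Let $p_0(t)=\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$, and let it be zero elsewhere. This density is $C^1$ and has Fisher information $\pi^2/\tau^2$.

**Lemma 5.** *Let $\rho=\mathfrak r(\nu,\Lambda)/\sigma^2$. There is a random trigonometric polynomial $F\in\frac12\mathcal F$ with the following property. If $f^*=F$ and the noise has density $p_0$, then every randomized estimator $\tilde f$ satisfies*
$$
\mathbb P\big(\|\tilde f-F\|_\nu\le r\sigma\big)^2\le C\big(\rho^{-1}+r\rho^{-1/2}\big)\qquad\text{for all }r>0,
$$
*where $C$ is an absolute constant.*

**Theorem 6.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending on nothing else, such that the following holds. Let $\nu$ be any distribution, let $0<R\le\mathfrak r_n(\nu)$ be finite, and let $\eta>0$. For every procedure that is $\delta$-valid on $\{\nu\}$, there is an instance with design $\nu$ on which*
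$$
\mathbb P\big(\mathcal E(\breve f)\le\eta\ \text{ and }\ U\ge c_\epsilon R\big)\ge1-\delta-\epsilon .
$$
*If $v\le d$ and $\nu$ has no atoms, this remains true when both validity and the conclusion are restricted to ERM instances.*

**Proof Sketch of Theorem 6.** Draw the regression function from the prior of Lemma 5. One algorithm returns this function, and another returns a draw from its posterior. The pair formed by the data and the predictor has the same law in both cases, but only the second predictor has large risk. A noise law with secret atoms lets both algorithms recognize altered datasets, so refitting reveals nothing.

The second lower bound applies when $\nu$ is unknown.

**Theorem 7.** *Let $v\le d$, $2\le\overline w<\infty$, $\nu\in\mathcal P(\overline w/2)$ and $\epsilon\in(0,1)$. Put*
$$
s=\overline w^{2(d-v)/d}n^{-(2v-d)/d}\ \ \text{if }v<d,\qquad s=(\log\overline w)^2/n\ \ \text{if }v=d .
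$$
*For every procedure that is $\delta$-valid on the ERM instances of $\mathcal P(\overline w)$, there is an ERM instance with design $\nu$ on which*
$$\mathbb P\big(\mathcal E(\breve f)=0\ \text{ and }\ U\ge cs\big)\ge1-\delta-\epsilon .$$
*Here $c>0$ depends only on $d,v,M_v,\epsilon$.*

**Theorem 7 Explanation.** By (2), the second term of Theorem 4 is optimal up to a power of $\log n$. Moreover, $s\to\infty$ as $\overline w\to\infty$. A procedure that is valid for all bounded densities must therefore return arbitrarily large values, even when the design is uniform and the predictor is exact.

## 5 The Exact Price of the Density Ratio

We bound $\mathfrak r_n$ from below by test functions.

**Lemma 8.** *Let $h_1,\dots,h_m$ be complex trigonometric polynomials with $\hat h_r(0)=0$ and $\sum_r|\hat h_r(k)|^2\le a_k^2$ for all $k\ne0$. Let $\gamma_1,\dots,\gamma_m$ be the eigenvalues of their Gram matrix in $L^2(\nu)$. Then $\mathfrak r_n(\nu)\ge\sum_r\min\{\sigma^2,\gamma_r\}$.*

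*Proof.* Let $\Lambda$ contain all their frequencies, and put $Z=(\hat h_r(k))_{k,r}$. The Gram matrix is $Z^*T_\Lambda(\nu)Z$. Given $\lambda$, let $J=n_+(T_\Lambda(\nu)-\operatorname{diag}\lambda)$. By Weyl's inequality, the eigenvalues of the Gram matrix other than the $J$ largest sum to at most $\operatorname{tr}(Z^*\operatorname{diag}(\lambda)Z)\le\sum_k\lambda_ka_k^2$. ∎

**Theorem 9.** *For all $n\ge1$ and $2\le\overline w<\infty$,*
$$\sup_{\nu\in\mathcal P(\overline w)}\mathfrak r_n(\nu)\asymp\Delta_n(\overline w).$$
*The lower bound is attained by a density with values in $[1/2,\overline w]$. If $v>d$, the upper bound also holds for $\overline w=\infty$.*

*Consequently, fix $\delta\le1/4$ and $\gamma>0$. If $n\ge36\ell$ and $\Delta_n(\overline w)\le n^{-\gamma}$, the smallest slack on $\mathcal P(\overline w)$ has order $\Delta_n(\overline w)$, with constants that also depend on $\delta$ and $\gamma$. For $v\le d$, the same is true on ERM instances alone.*

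**Proof Sketch of Theorem 9.** The hard design places half of its mass near a grid of mesh $1/q$, as happens with quantized covariates. Near the grid, frequencies that agree modulo $q$ add coherently. The amplitude available to each residue class is then a partial sum of $\sum_m|m|^{-v}$, and this series diverges exactly when $v\le d$.

The grid is tuned to $n$. For a density that stays fixed, we can identify the correct functional. Put
$$
w^*(t)=\inf\{\lambda\ge0:\mu(w>\lambda)\le t\},\qquad \Gamma(w)=\int_0^1\Big(\frac{w^*(t)}t\Big)^{d/(2v)}dt .
$$
This is a power of the quasi-norm of $w$ in the Lorentz space $L^{d/(2v-d),\,d/(2v)}$.

**Theorem 10.** *If $\nu$ has a bounded density $w$, then*
$$
\Gamma(w)\lesssim\liminf_{n\to\infty}n^{1-\frac d{2v}}\mathfrak r_n(\nu)\le\limsup_{n\to\infty}n^{1-\frac d{2v}}\mathfrak r_n(\nu)\lesssim\Gamma(w),
$$
*with constants that do not depend on $w$.*

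For fixed $\overline w$, (2) gives $\ell\,\mathfrak s_n(\overline w)=o(n^{-(1-d/(2v))})$. The optimal slack at $\nu$ therefore has asymptotic order $\Gamma(w)n^{-(1-d/(2v))}$, and Algorithm 1 attains it.

At $v=d$, splitting the integral at $1/\overline w$ and applying Cauchy–Schwarz gives $\Gamma(w)\le2+\sqrt{\log\overline w}$. This order is attained by $w^*(t)\propto\min\{\overline w,1/t\}$. Thus the worst fixed density costs $\sqrt{\log\overline w}$ in the limit, whereas the worst density at each sample size costs $\log\overline w$.

## 6 Evaluating Black-Box Predictors with Low-Dimensional Covariates

**Proposition 11.** *Let $1\le p<d$, and let $\nu$ be uniform on $\{x\in\Omega:x_{p+1}=\dots=x_d=0\}$. If $v\le d-p/2$, then $\mathfrak r_n(\nu)=\infty$. Otherwise,*
$$\mathfrak r_n(\nu)\asymp n^{-\left(1-\frac p{2(v-d+p)}\right)}.$$

*Proof.* Group the frequencies by their first $p$ coordinates $j\in\mathbb Z^p$. Then $T_\Lambda(\nu)$ is block diagonal, and every entry of each block is $1$. Let $b_j$ be the sum of $a_k$ over block $j$.

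A block has no positive eigenvalue left exactly when $\sum_k1/\lambda_k\le1$. By Cauchy–Schwarz, the least cost of this is $b_j^2$. The alternative is to pay $\sigma^2$. Hence $\mathfrak r(\nu,\Lambda)=\sum_j\min\{\sigma^2,b_j^2\}$.

Let $\Lambda$ grow. If $v\le d-p$, then $b_j\to\infty$. Otherwise $b_j$ tends to a limit of order $|j|^{-(v-d+p)}$ for $j\ne0$. Summing over $j$ gives the claim. ∎

For $v<d$, this rate is slower than under the uniform design. For $v\le d-p/2$, Theorem 6 rules out any finite slack, even if $\nu$ is known. For $v>d$, the rate is faster, and Algorithm 1 with $\overline w=\infty$ attains it without knowing $p$.

## 7 Discussion

Under Fourier decay, evaluation without a density bound is possible exactly when $v>d$. Below this threshold only the upper bound on the density matters, and its cost is $\Delta_n(\overline w)$.

The results have three limitations. First, Theorems 4 and 7 leave a logarithmic gap in the second term. Second, for $v>d$ our lower bound concerns general algorithms, and knowing that the algorithm is an ERM may allow a smaller slack. Third, the algorithms in Theorem 6 are adversarial. They show what a black-box guarantee must exclude, and additional assumptions on training could lead to better bounds.

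## Appendix A. Mathematical Tools

We use three standard matrix facts. The count $n_+$ is monotone in the semidefinite order. It does not increase under $X\mapsto Z^*XZ$. A positive semidefinite matrix partitioned into $3\times3$ blocks is at most three times its block diagonal part.

**Lemma 12** (Tropp, 2015, Theorem 7.7.1). *Let $X_i$ be independent, centered Hermitian matrices with $\lambda_{\max}(X_i)\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$,*
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).
$$

**Lemma 13** (Nualart, 2006, Section 1.3). *Let $g$ be a standard Gaussian vector, and let $V$ be a smooth, bounded vector field with bounded derivative. Put $\mathsf d(V)=\langle V(g),g\rangle-\operatorname{div}V(g)$. For every bounded $C^1$ function $\Phi$ with bounded gradient,*
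$$
\mathbb E\langle V,\nabla\Phi\rangle=\mathbb E[\Phi\,\mathsf d(V)],\qquad \mathbb E\,\mathsf d(V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2 .
$$

The last tool is a block form of Szegő's theorem (Grenander and Szegő, 1958).

**Lemma 14.** *Let $B_j=\{k:2^{j-1}N<\|k\|_\infty\le2^jN\}$ for $j$ in a fixed finite set. Let $b_{ij}=b_{ji}$ be fixed bounded real functions. Let $G$ have entries $\hat b_{ij}(k-l)$ for $k\in B_i$ and $l\in B_j$. For every Lipschitz function $\Phi$, as $N\to\infty$,*
$$\operatorname{tr}\Phi(G)=\sum_j|B_j|\int\Phi(b_{jj})\,d\mu+o(N^d).$$

*Proof.* Let $\Pi_j$ project onto the frequencies in $B_j$. For multiplication by a bounded function $b$, dominated convergence gives
$$
\|(I-\Pi_j)b\,\Pi_j\|_F^2=\sum_m|\hat b(m)|^2\,\#\{k\in B_j:k+m\notin B_j\}=o(N^d).
$$
By the Hoffman–Wielandt inequality, deleting the off-diagonal blocks therefore changes $\operatorname{tr}\Phi(G)$ by $o(N^d)$. The same estimate gives, for each integer $r\ge1$,
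$$\operatorname{tr}(\Pi_jb\,\Pi_j)^r=\operatorname{tr}(\Pi_jb^r\Pi_j)+o(N^d)=|B_j|\int b^r\,d\mu+o(N^d).$$
Uniform approximation of $\Phi$ by polynomials completes the proof. ∎

## Appendix B. Proofs in Section 2

We first construct spikes in $\mathcal F$. Fix a smooth $\beta:\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac14,\frac14]^d$. For integers $0\le i\le j$, define, periodically in $x$,
$$
\varphi_{ij}(x)=c_0M_v\sum_{s=i}^j2^{s(d-v)}\beta(2^sx),\qquad H_{ij}=c_0M_v\sum_{s=i}^j2^{s(d-v)}. \tag{3}
$$
Then
$$|k|^v|\hat\varphi_{ij}(k)|\le c_0M_v\sum_{s\in\mathbb Z}|2^{-s}k|^v\,|\hat\beta(2^{-s}k)|.$$
The sum is bounded uniformly in $k$, because $\hat\beta$ is a Schwartz function. Hence $\varphi_{ij}\in\mathcal F$ for a suitable $c_0=c_0(d,v)$.

The function $\varphi_{ij}$ takes values in $[0,H_{ij}]$. It vanishes outside a cube of side $2^{-i}$, and equals $H_{ij}$ on the concentric cube of side $2^{-j-1}$. If $v\le d$, then $H_{ij}\to\infty$ as $j\to\infty$.

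*Proof of Lemma 2.* Let $z_r$ be the distinct covariates of $\mathcal D'$. Let $c_r$ be the mean response at $z_r$ minus $h(z_r)$. Put
$$\mathrm I(h,\mathcal D')=h+\sum_r\frac{c_r}{H_{ij}}\,\varphi_{ij}(\cdot-z_r).$$
Take the least $i$ for which the cubes $Q_r$ of side $2^{-i}$ around the $z_r$ are disjoint and $\sum_rc_r^2\nu(Q_r)\le\eta^2$. Then take the least $j\ge i$ with $\sum_r|c_r|\le H_{ij}/2$. The resulting function lies in $\mathcal F$, is within $\eta$ of $h$, and fits every mean response. ∎

## Appendix C. Proofs in Section 4

### Proof of Lemma 3

Put $\kappa=144\ell A_\Lambda/n$. Give the polynomials the Hilbert norm
$$\|h\|_\star^2=\|h\|_\nu^2+\kappa\sum_{k\in\Lambda}|\hat h(k)|^2/a_k .$$
We have $|h(x)|\le|\int h\,d\nu|+2\sum_{k\in\Lambda}|\hat h(k)|$. By Cauchy–Schwarz, $|h(x)|^2\le L\|h\|_\star^2$ with $L=1+4A_\Lambda/\kappa\le n/(18\ell)$.

Let $Y_i$ represent evaluation at $x_i$ in this Hilbert space. Then $\|Y_i\|_\star^2\le L$ and $\Sigma:=\mathbb EY_iY_i^*\preceq I$. Apply Lemma 12 to $\pm(Y_iY_i^*-\Sigma)$, with $t=n/2$ and $V=nL(\Sigma+ee^*)$ for any unit vector $e$. Here $nL\le\|V\|\le2nL$ and $\operatorname{tr}V\le nL(L+1)$, and the condition on $t$ holds.

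It follows that $\|n^{-1}\sum_iY_iY_i^*-\Sigma\|\le1/2$, except with probability
$$8(L+1)e^{-3n/(52L)}\le8ne^{-\ell}=\delta/3 .$$
This operator bound is the assertion. ∎

### Proof of Theorem 4

By the choice of $P$, we have $\|(I-P)f^*_\Lambda\|_{\mathcal D}^2\le\sum_k\lambda_ka_k^2$. The projection depends only on the covariates. By Markov's inequality, each of the bounds
$$\|P\xi\|_{\mathcal D}^2\le3\sigma^2(J+1)/\delta,\qquad\|f^*-f^*_\Lambda\|_{\mathcal D}^2\le3t_\Lambda/\delta$$
fails with probability at most $\delta/3$. Together they give $\|Py-f^*_\Lambda\|_{\mathcal D}^2\le b$. We work on this event and that of Lemma 3.

Let $h=\breve f-f^*$ and $e=\ell A_\Lambda^2/n$. Then $|\hat h(k)|\le2a_k$ and $\|h-h_\Lambda\|_\nu^2\le4t_\Lambda$. Since $t_\Lambda\le b/6$, Lemma 3 gives
$$
\mathcal E(\breve f)\le2\|h_\Lambda\|_\nu^2+8t_\Lambda\le4\|h_\Lambda\|_{\mathcal D}^2+1152e+8t_\Lambda\le U .
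$$
In the other direction,
$$
\|\breve f_\Lambda-Py\|_{\mathcal D}^2\le3\|h_\Lambda\|_\nu^2+576e+2b\le6\,\mathcal E(\breve f)+24t_\Lambda+576e+2b .
$$
Lemma 3 also gives $T_\Lambda(\nu_n)\preceq\frac32T_\Lambda(\nu)+\operatorname{diag}\big(72\ell A_\Lambda/(na_k)\big)$. Hence $\mathfrak r(\nu_n,\Lambda)\le\frac32\mathfrak r(\nu,\Lambda)+72e$, which bounds $b$. Finally, $e+t_\Lambda\le2\ell\,\mathfrak s_n(\overline w)$. ∎

### Proof of Lemma 5

For $k\in\Lambda$, put $u_k=\frac{a_k}{2\sigma}\big(\cos2\pi k\cdot x+\sin2\pi k\cdot x\big)$. If all $|t_k|\le1$, then $\sigma\sum_kt_ku_k\in\frac12\mathcal F$. Regard the $u_k$ as vectors in their span in $L^2(\nu)$, which is a Euclidean space, and discard those that vanish there.

**Step 1: weights.** Let $\psi(t)=0$ for $t\le1$ and $\psi(t)=\log t+1/t-1$ for $t>1$. Over positive $\lambda$, minimize
$$\sum_k\lambda_k+\operatorname{tr}\psi(K),\qquad K=\sum_ku_ku_k^\top/\lambda_k .$$
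The objective is $C^1$, and it diverges if some $\lambda_k$ tends to $0$ or $\infty$. A minimizer therefore exists. At it, put
$$S=(I-K^{-1})_+,\qquad Q=\psi'(K)=S(I-S),\qquad b_k=Q^{1/2}u_k/\lambda_k .$$
Stationarity says that $\|b_k\|=1$. Also $\sum_k\lambda_kb_kb_k^\top=QK=S$, so $D:=\sum_k\lambda_k=\operatorname{tr}S$. In particular, $K$ has at most $2D$ eigenvalues above $2$.

The functions $\cos2\pi k\cdot x+\sin2\pi k\cdot x$ arise from the $e_k$ by a unitary map acting within each pair $\{k,-k\}$. This map commutes with diagonal matrices that are even in $k$. The weights $\lambda'_k=8\sigma^2(\lambda_k+\lambda_{-k})/a_k^2$ therefore satisfy $n_+(T_\Lambda(\nu)-\operatorname{diag}\lambda')\le2D$. Giving discarded vectors arbitrarily small weight, we obtain
$$\rho\le18D. \tag{4}$$

**Step 2: the prior.** Let $g$ be a standard Gaussian vector in the span, and let $\phi=\frac2\pi\arctan$. Put
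$$\theta(g)=\sum_k\phi(\langle b_k,g\rangle)u_k,\qquad F=\sigma\theta(g).$$
Write $s_k=\phi'(\langle b_k,g\rangle)\in(0,1)$. We have $|\phi''|\le\phi'$, $\mathbb Es_k^{-1}=\pi$ and $\mathbb Es_k^{-3}=28(\pi/2)^3<109$. Define
$$
H=\sum_k\frac{s_k}{\lambda_k}u_ku_k^\top,\qquad \tilde H=Q^{1/2}HQ^{1/2}=\sum_k\lambda_ks_kb_kb_k^\top,\qquad G=\tilde H+I-S .
$$
Then $H\preceq K$, $\tilde H\preceq S$ and $0\prec I-S\preceq G\preceq I$. The Jacobian of $\theta$ is $HQ^{1/2}$. Put $W=G^{-1}Q^{1/2}$ and $B=HQ^{1/2}W$. Let $\mathsf d$ be the vector obtained by applying $\mathsf d(\cdot)$ to the columns of $W$.

**Step 3: three estimates.** We claim that
$$
\operatorname{tr}B\ge\sum_k\lambda_ks_k,\qquad B^\top B\preceq S,\qquad\mathbb E\|\mathsf d\|^2\le137D. \tag{5}
$$
The first follows from $\operatorname{tr}B=\operatorname{tr}(\tilde HG^{-1})$ and $G^{-1}\succeq I$.

For the second, put $N=S^{1/2}HS^{1/2}$. Then $G=(I-S)^{1/2}(I+N)(I-S)^{1/2}$, so $B=HS^{1/2}(I+N)^{-1}S^{1/2}$. Since $H\preceq K$ and $(I-S)K\preceq I$, we have $H(I-S)H\preceq H$. Thus $H^2\preceq HSH+H$, and
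$$B^\top B\preceq S^{1/2}(I+N)^{-1}(N^2+N)(I+N)^{-1}S^{1/2}\preceq S .$$

For the third, note first that $\|W\|_F^2=\operatorname{tr}(G^{-2}Q)\le\operatorname{tr}(G^{-3}S)$. Next,
$$\partial_iW=-G^{-1}(\partial_i\tilde H)G^{-1}Q^{1/2},\qquad \partial_i\tilde H=\sum_k\lambda_k\phi''(\langle b_k,g\rangle)\,b_{k,i}\,b_kb_k^\top .$$
Using $\|Q\|\le1/4$, $|\langle b_k,b_l\rangle|\le1$ and $\tilde H\preceq G$, we get
$$
\sum_i\|\partial_iW\|_F^2\le\frac14\sum_{k,l}\lambda_k\lambda_ls_ks_l(b_k^\top G^{-2}b_l)^2=\frac14\operatorname{tr}(\tilde HG^{-2}\tilde HG^{-2})\le\frac14\operatorname{tr}(G^{-3}S).
$$
Let $e$ be a unit eigenvector of $G$ with eigenvalue $\gamma\le1$. Then $\gamma$ is a convex combination of the $s_k$ and $1$, with weights $\lambda_k\langle b_k,e\rangle^2$ and $1-e^\top Se$. By Jensen's inequality,
$$\gamma^{-3}e^\top Se\le\gamma^{-3}-(1-e^\top Se)\le\sum_k\lambda_k\langle b_k,e\rangle^2s_k^{-3}.$$
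Summing over an eigenbasis gives $\operatorname{tr}(G^{-3}S)\le\sum_k\lambda_ks_k^{-3}$. Lemma 13 now proves (5).

**Step 4: integration by parts.** We may project $\tilde f$ onto the span and condition on its random seed. Put
$$z=\theta(g)-\tilde f/\sigma,\qquad \omega=(1+\|z\|^2/r^2)^{-1/2},\qquad \chi(z)=\omega z .$$
Then $\|\chi\|\le r$ and $\nabla\chi=\omega I-\omega^3zz^\top/r^2$.

Let $L_\theta$ be the likelihood of the data when $f^*=\sigma\theta$, and let $\mathsf s=\nabla_\theta\log L_\theta$. The Fisher information matrix is $\pi^2I$. For fixed data, apply Lemma 13 to the $j$-th column of $W$ and the function $\chi_j(z)L_{\theta(g)}$. Summing over $j$ and integrating over the data gives
$$
\mathbb E\operatorname{tr}(\nabla\chi\,B)=\mathbb E\langle\chi,\mathsf d-B^\top\mathsf s\rangle\le r(\sqrt{137}+\pi)\sqrt D\le15r\sqrt D .
$$
Since $\|B\|\le1$, it follows that $\mathbb E[\omega\operatorname{tr}B]\le1+15r\sqrt D$. By (5) and Jensen's inequality, $\mathbb E[1/\operatorname{tr}B]\le\pi/D$. On $\{\|z\|\le r\}$ we have $\omega\ge2^{-1/2}$. Cauchy–Schwarz therefore yields
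$$\mathbb P(\|z\|\le r)^2\le\sqrt2\,(1+15r\sqrt D)\,\pi/D .$$
Together with (4), this proves the lemma. ∎

### Proof of Theorem 6

Let $C_\epsilon\ge4$ be a sufficiently large constant depending only on $\epsilon$.

**Step 1: the case $R\le C_\epsilon\sigma^2$.** Let $\mathtt{Alg}\equiv0$, use the noise density $p_0$, and compare $f^*\equiv0$ with $f^*\equiv\epsilon\sigma/2$. We have $\int(\sqrt{p_0(t)}-\sqrt{p_0(t-u)})^2dt\le\pi^2u^2/(4\tau^2)$. The two laws of $\mathcal D$ are therefore within $\epsilon$ in total variation. Validity on the second instance forces $U\ge\epsilon^2\sigma^2/4$ on the first, with probability at least $1-\delta-\epsilon$.

**Step 2: two predictors.** Now let $R>C_\epsilon\sigma^2$. Choose $\Lambda$ with $\mathfrak r(\nu,\Lambda)\ge R/2$, and let $F$ be as in Lemma 5. Let $\zeta$ be an independent linear combination of the functions $1$, $\cos2\pi x_j$ and $\sin2\pi x_j$, for $j\le d$. Its coefficient vector is uniform on a small cube centered at zero. Put $f^*=F+\zeta\in\mathcal F$.

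Suppose for the moment that the noise has density $p_0$. Let $\tilde F=\tilde F(\mathcal D,\omega)$ be a draw from the conditional law of $F$ given $\mathcal D$. It uses an independent seed $\omega$, ignores the order of the data, and is zero where that law is undefined. Then $(\mathcal D,\tilde F)$ and $(\mathcal D,F)$ have the same law.

Data from $F+\zeta$ can be simulated from data from $F$. Lemma 5, with $r$ a small multiple of $\sqrt\rho$, therefore gives
$$\mathbb P\big(\|\tilde F-F\|_\nu^2\ge4c_\epsilon R\big)\ge1-\epsilon/2. \tag{6}$$
Choose the cube so small that $\|\zeta\|_\infty\le\eta_0:=\frac12\min\{\sqrt\eta,\sqrt{c_\epsilon R}\}$.

**Step 3: two instances.** Draw $Z_1,\dots,Z_m$ independently from $p_0$, where $m\ge2n^2/\epsilon$. Let the noise law be uniform on $\{\pm Z_j\}$. Call a dataset *genuine* if it consists of $n$ distinct pairs $(x,y)$, all with $y-f^*(x)\in\{\pm Z_j\}$. On a genuine dataset $\mathcal D'$, put
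$$\mathtt{Alg}_0(\mathcal D')=F,\qquad\mathtt{Alg}_1(\mathcal D')=\tilde F(\mathcal D',\omega).$$
On any other dataset, both algorithms return $0$. Each value of $(F,\zeta,\omega,Z)$ thus defines two instances.

Let $E$ be the event that the $n$ noise variables use distinct indices $j$. Then $\mathbb P(E)\ge1-\epsilon/2$. Given $E$, the noise is i.i.d. with density $p_0$ and independent of $(F,\zeta,\omega)$. Hence Step 2 applies conditionally on $E$, and $\mathcal D$ is almost surely genuine.

**Step 4: refits reveal nothing.** Let $U(\mathcal D,h)$ be the output of the procedure when reorderings of $\mathcal D$ are answered by $h$ and all other calls by $0$. We claim that on $E$ the actual outputs are almost surely $U(\mathcal D,F)$ and $U(\mathcal D,\tilde F)$. It suffices to show that, in these simulated runs, no queried pair $(x,y)\notin\mathcal D$ satisfies $y-f^*(x)\in\{\pm Z_j\}$.

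Condition on $\mathcal D$, $F$, $\omega$, the used indices and the seed of the procedure. The queries are now fixed. By Bayes' formula, the coefficients of $\zeta$ still have a density. The unused $Z_j$ remain independent with density $p_0$, so they are hit with probability zero.

Hitting a used atom means that $y-f^*(x)=\pm(y_i-f^*(x_i))$ for some $i$. With the plus sign and $x=x_i$, this is impossible because $(x,y)\notin\mathcal D$. In every other case, it prescribes the value of $\zeta(x)\mp\zeta(x_i)$. This is a nonzero linear functional of the coefficients, so the event has probability zero. The claim follows.

**Step 5: conclusion.** By (6), the risk of $\mathtt{Alg}_1$ is at least $c_\epsilon R$ with probability at least $1-\epsilon/2$ given $E$. Averaging validity over the instances gives
$$\mathbb P\big(E,\ U(\mathcal D,\tilde F)\ge c_\epsilon R\big)\ge1-\delta-\epsilon .$$
By the equality of laws, the same holds with $F$ in place of $\tilde F$. On $E$, the risk of $\mathtt{Alg}_0$ is $\|\zeta\|_\nu^2\le\eta$. Some value of $(F,\zeta,Z)$ therefore gives the required instance.

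For ERM instances, replace each answer $h$ on a dataset $\mathcal D'$ by $\mathrm I(h,\mathcal D')$ from Lemma 2. Use accuracy $\eta_0$ in Steps 2–5 and $\min\{\sqrt\eta,\epsilon\sigma/4\}$ in Step 1. All the algorithms become exact ERMs over $\mathcal F$, and the simulated runs still depend only on $(\mathcal D,h)$ and the seed. The argument is otherwise unchanged, except that the bound in Step 1 becomes $\epsilon^2\sigma^2/16$. ∎

### Proof of Theorem 7

Let $i$ be the least integer with $2^{-id}\le\epsilon/(2n)$. Let $j\ge i$ be the largest integer with $2^{(j-i)d}\le\overline w$. Averaging over translations gives a cube $Q$ of side $2^{-i}$ with $\nu(Q)\le2^{-id}$. Let $\varphi$ be the translate of the spike (3) that is supported in $Q$, and let $Q'$ be the concentric cube of side $2^{-j-1}$.

Put $\alpha=2^{-id-d-1}$ and $\nu'=(1-\alpha)\nu+\alpha\operatorname{Unif}(Q')$. Since $\alpha/\mu(Q')\le\overline w/2$, we have $\nu'\in\mathcal P(\overline w)$. Let $\mathtt{Alg}$ be the ERM over $\{t\varphi:0\le t\le1\}$ that chooses the smallest minimizing $t$.

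Compare the instances $(\nu,f^*=0)$ and $(\nu',f^*=\varphi)$ with the same noise law. Their datasets can be coupled to coincide and avoid $Q$ with probability at least $1-n\alpha-n\nu(Q)\ge1-\epsilon$. On this event $\breve f=0$ and the two outputs agree. The risk is $0$ on the first instance and at least $\alpha H_{ij}^2$ on the second.

Up to constants depending also on $\epsilon$, we have $\alpha\asymp1/n$ and $2^{jd}\asymp\overline wn$. Also $j-i+1\ge d^{-1}\log_2\overline w$. Hence $\alpha H_{ij}^2\ge cs$, and validity on the second instance proves the claim. ∎

## Appendix D. Proofs in Section 5

### Proof of Theorem 9

**Upper bound.** Put $N=n^{1/(2v)}$ and $L=\overline w^{1/v}N$. Split $\Lambda$ into the ranges $|k|\le N$, $N<|k|\le L$ and $|k|>L$. With the corresponding diagonal blocks, $T_\Lambda(\nu)\preceq3(T_1\oplus T_2\oplus T_3)$.

- On the first range, let $\lambda_k\downarrow0$.
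- On the second, take $\lambda_k=3\sigma/a_k$. This leaves at most $\operatorname{tr}(\operatorname{diag}(a_k/\sigma)T_2)=\sum a_k/\sigma$ positive eigenvalues.
- On the third, take $\lambda_k=3\overline w$. This leaves none, since $T_3\preceq\overline wI$.

Hence
$$
\mathfrak r_n(\nu)\lesssim\sigma^2N^d+\sigma\sum_{N<|k|\le L}|k|^{-v}+\overline wL^{d-2v}\lesssim\Delta_n(\overline w).
$$
If $v>d$ and $\overline w=\infty$, the third range is empty and the same bound holds.

**Lower bound.** Put $K=\overline w^{1/d}$, and let $q\ge1$ be an integer. Let $E$ be the union of the cubes of side $1/(qK)$ centered at the points of $q^{-1}\mathbb Z^d$. Let $\nu$ have density $(1+\overline w\mathbf 1_E)/2$.

Put $\mathcal M=\{1,\dots,\lceil K/(4d)\rceil\}^d$ and $\Sigma=\sum_{m\in\mathcal M}|m|^{-v}$. For $r\in\{0,\dots,q-1\}^d$, define
$$h_r=\sum_{m\in\mathcal M}a_{r+qm}\,e_{r+qm}.$$
These polynomials have disjoint sets of frequencies. They are orthogonal in $L^2(\nu)$, because $\nu$ is invariant under $q^{-1}\mathbb Z^d$.

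On $E$, the argument of $e_{r+qm}/e_{r+q\mathbf 1}$ is at most $\pi/4$ in absolute value. Also $|r+qm|\le2q|m|$. Therefore $\|h_r\|_\nu\ge\frac12M_v(2q)^{-v}\Sigma$. With $q=\lceil(n\Sigma^2)^{1/(2v)}\rceil$, Lemma 8 gives
$$\mathfrak r_n(\nu)\gtrsim q^d/n\ge\Sigma^{d/v}n^{-(1-d/(2v))}.$$
The sum $\Sigma$ has order $\overline w^{(d-v)/d}$, $\log\overline w$ or $1$ according as $v<d$, $v=d$ or $v>d$. The right side therefore has order $\Delta_n(\overline w)$.

**Slack.** Apply Theorem 6 to this design with $\epsilon=1/4$. Its event has probability at least $1/2>\delta$, so it meets the event in the definition of slack. Thus $C_0\eta+\Delta\gtrsim\Delta_n(\overline w)$ for every $\eta>0$, which gives the lower bound.

By (2), $\mathfrak s_n(\overline w)$ is at most a constant times $\Delta_n(\overline w)^{2v/d}$, $\Delta_n(\overline w)^2\log^2n$ or $1/n$ in the three cases. If $\Delta_n(\overline w)\le n^{-\gamma}$, then $\ell\,\mathfrak s_n(\overline w)=O(\Delta_n(\overline w))$, and Theorem 4 gives the upper bound. ∎

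### Proof of Theorem 10

For $j\in\mathbb Z$, put $u_j=2^{-2vj}$ and $m_j=\inf\{t>0:\mu(u_jw>t)\le t\}$. Then $m_j\in(0,1]$ and
$$\mu(u_jw>m_j)\le m_j\le\mu(u_jw\ge m_j).$$
Moreover, $t<m_j$ holds exactly when $2^{2vj}<w^*(t)/t$. Summing a geometric series under the integral gives
$$\sum_{j\in\mathbb Z}2^{jd}m_j\asymp\Gamma(w). \tag{7}$$

Fix $j_0$, put $N=n^{1/(2v)}$, and use the shells $B_j$ of Lemma 14 for $|j|\le j_0$. For large $n$, we have $|B_j|\asymp2^{jd}N^d$, and $a_k^2\asymp\sigma^2u_j$ on $B_j$.

**Upper bound.** Split the frequencies into those below, within and above these shells. Treat the first and third groups as in the proof of Theorem 9. On $B_j$, take $\lambda_k=6m_j/u_j$.

Apply Lemma 14 with $b_{ij}=w\sqrt{u_iu_j/(m_im_j)}$ and $\Phi(t)=\min\{1,(t-1)_+\}$. The number of positive eigenvalues left in the middle block is at most the number of eigenvalues of $G$ above $2$. This is at most $\operatorname{tr}\Phi(G)\le\sum_j|B_j|m_j+o(N^d)$. Therefore
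$$
\limsup_{n\to\infty}\frac{\mathfrak r_n(\nu)}{\sigma^2N^d}\lesssim2^{-j_0d}+\sum_{|j|\le j_0}2^{jd}m_j+\|w\|_\infty2^{-j_0(2v-d)} .
$$
Let $j_0\to\infty$ and use (7).

**Lower bound.** Choose $E_j\subset\{u_jw\ge m_j\}$ with $\mu(E_j)=m_j$. Approximate $\mathbf 1_{E_j}/\sqrt{m_j}$ in $L^2(\mu)$ by a real trigonometric polynomial $P_j$ of unit norm, closely enough that
$$\int\min\{1,u_jP_j^2w\}\,d\mu\ge m_j/2 .$$
For $k\in B_j$, put $h_k=c\,\sigma\sqrt{u_j}\,P_je_k$.

The degrees of the $P_j$ are fixed. For large $n$, each frequency therefore receives contributions from at most two adjacent shells, and frequency zero receives none. Hence the $h_k$ satisfy the hypothesis of Lemma 8 for a constant $c\in(0,1]$ depending only on $d,v,M_v,\tau$.

Their Gram matrix is $c^2\sigma^2G$, where $G$ is the matrix of Lemma 14 with $b_{ij}=\sqrt{u_iu_j}\,P_iP_jw$. Lemmas 8 and 14, with $\Phi(t)=\min\{1,t\}$, give
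$$\liminf_{n\to\infty}\frac{\mathfrak r_n(\nu)}{\sigma^2N^d}\gtrsim\sum_{|j|\le j_0}2^{jd}m_j .$$
Let $j_0\to\infty$ and use (7) again. ∎
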